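# A Layout-Adaptive Stopping Rule for Distinct-Value Estimation from Block-Level Samples

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How many disk blocks must be sampled to estimate the number $D$ of distinct values in a column within a factor $1+\epsilon$? The answer depends on the layout, which the sampler does not know. We give a stopping rule that is correct with high probability on every table and every layout. Its cost is governed by a *clumping* parameter $\tau$, which lies between 1 and the block size $b$.

The cost bounds hold for a fixed small $\gamma>0$ and a sufficiently large parameter $s\ge\max\{1/\epsilon,\ln n\}$, where $n$ is the table size. They require $D/b$ to exceed a power of $s$ that depends on $\gamma$. The rule then reads at most a fraction
$$\frac{(2+\gamma)\ln(24/\epsilon)}{\ln(D/\tau)}+\frac3s$$
of the blocks, and sorted and random layouts have $\tau=O(1)$. The constant 2 is optimal as $\epsilon\to0$, for $b\ge s$, $D=O(n/s^5)$ and any bound on $\tau$ of at least $s^6$.

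The rule also adapts to the data. Up to the term $3/s$, it matches every uniform-sampling procedure that, without knowing the column length, certifies error $1+\epsilon/10$ on all approximate copies of the collapsed column scaled to $(D/\tau)^{1-\gamma}$ values. The main tool is a concentration inequality whose hypothesis on the layout concerns only the sampled blocks.

## 1. INTRODUCTION

Database systems sample whole blocks because reading one tuple costs about as much as reading its block. The sampled tuples are then correlated in a way that depends on the layout. Chaudhuri, Das and Srivastava [3] studied the consequences for two statistics. For histograms, they used a first sample to decide how much more to read. For distinct values, they proposed COLLAPSE, which counts each value once per block, and proved that it preserves the bias of linear estimators. They treated its error qualitatively, and left open how much to sample for a desired accuracy.

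Existing analyses offer two choices. One can assume a random layout and use the theory of uniform sampling, with no guarantee if the assumption is false. Or one can prepare for the worst layout, in which values travel in groups of size $b$, so that a column with $D$ values behaves like one with $D/b$. The second choice is safe, but charges every table for the worst one.

In this paper, we show that the sample itself can certify how good the layout is. We define a clumping parameter $\tau$, roughly the largest number of rare values that stay together through several blocks. We then give an algorithm, CERTIFY, that achieves ratio error $1+\epsilon$ with high probability on every table (Theorem 2). It takes a constant $\gamma$ and a resolution $s\ge\max\{1/\epsilon,\ln n\}$. When $D/b\ge s^{C}$, with $C$ depending only on $\gamma$, we prove the following.

- **Adaptation to the layout.** The fraction of blocks read is at most $(2+\gamma)\ln(24/\epsilon)/\ln(D/\tau)+3/s$ (Theorem 3).
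- **Adaptation to the data.** Take approximate copies of the collapsed column, scaled down to $(D/\tau)^{1-\gamma}$ values. Suppose some procedure, not told the column length, certifies error $1+\epsilon/10$ on all of them from uniform samples of rate $q$. Then CERTIFY reads a fraction at most $q+3/s$ (Theorem 4). The competing procedure may be designed for this particular table.
- **Optimality.** For small $\epsilon$, no algorithm improves the constant 2 on the class of tables with a given bound on $\tau$ (Theorem 5). Here we need $b\ge s$, $D=O(n/s^5)$, and a bound on $\tau$ of at least $s^6$.

For a fixed small $\epsilon$, the saving over the worst layout is a constant factor when $b$ is polynomial in $D/b$. It becomes polynomial in the number of blocks $N$ when blocks are very large. For $b\approx\exp(N^c)$, with $c$ a small constant and $D/b\approx\sqrt N$, CERTIFY reads $O(N^{1-c})$ blocks of a random layout. The worst layouts require $\Omega(N/\ln N)$.

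The results are asymptotic. The exponent $C$ is large, and we report no experiments.

Section 2 discusses earlier work, and Section 3 defines clumping. Section 4 proves the concentration inequality. Section 5 presents and analyzes the algorithm, Section 6 proves the lower bound, and Section 7 concludes.

## 2. RELATED WORK

Distinct-value estimation from uniform samples is well understood. Charikar et al. [2] proved a lower bound on the ratio error. Valiant and Valiant [13] showed that a fraction of order $1/\ln n$ suffices for small additive error, and Orlitsky, Suresh and Wu [10] obtained a corresponding result for unseen species. Wu and Yang [14] and Polyanskiy and Wu [12] sharpened the dependence on the sampling rate. All these analyses assume that tuples are sampled individually.

Andoni et al. [1] gave optimal block-sampling testers for distinctness, uniformity and identity. Narayanan et al. [9] gave instance-optimal or nearly instance-optimal stopping rules for means, histograms and quantiles. Those statistics are determined by averages over blocks, whereas the distinct count depends on intersections among many blocks.

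The closest work is that of Eriksson [6], who predicts unseen species from independent set-valued observations. He proves worst-case error bounds for sets of bounded size, and obtains lower bounds by replicating species. He also identifies estimation of the dependence between species as the obstacle to uncertainty quantification, and reports having no satisfactory estimator for it. We address the corresponding obstacle for finite tables.

Several of our tools are borrowed. Linear programs over frequency profiles go back to Efron and Thisted [5], and were developed in [13]. Matching an estimator against a two-point testing problem follows Donoho and Liu [4] and [12]. The use of the three-lines theorem is due to Polyanskiy, Suresh and Wu [11]. The analytic function in our lower bound is adapted from Jana, Polyanskiy and Wu [7].

Our concentration proof uses induction over partial derivatives, as in Kim and Vu [8]. Their inequality requires bounds for all sets of variables. Ours requires them only for sets that were sampled, which is what makes a stopping rule possible.

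## 3. MEASURING THE LAYOUT

### 3.1 Preliminaries

A table $T$ has $N$ blocks of $b$ tuples each, and $n=Nb$. Let $U_v$ be the set of blocks containing the value $v$, and let $N_v=|U_v|$. The *collapsed column* has $N_v$ copies of each $v$. We write $\Lambda=D/b$, so that $\Lambda\le N$.

The ratio error of an estimate $\hat D$ is $\max\{\hat D/D,D/\hat D\}$. The cost of an algorithm is the number of blocks it reads. A sample of *rate* $q$ includes each block independently with probability $q$. For a sequence $\phi=(\phi_a)_{a\ge1}$, define
$$(P\phi)_i=\sum_a\phi_a\binom ai q^i(1-q)^{a-i}\qquad(i\ge1).$$
If $\phi_a$ values lie in exactly $a$ blocks, then $(P\phi)_i$ is the expected number that lie in exactly $i$ sampled blocks.

Throughout, fix $0<\gamma\le1/2$, $0<\epsilon\le1$, and an integer
$$s\ge\max\{s_0,\ 1/\epsilon,\ \ln n\},$$
where $s_0$ is a sufficiently large absolute constant. Put $A=\lceil40/\gamma\rceil$. We call $T$ *rich* if $\Lambda\ge s^{A^2+2}$.

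Some assumption of this kind is needed for a sublinear cost. When $\Lambda$ is bounded, one unread block can change $D$ by a constant factor.

### 3.2 Clumping

Call a value *rare* if $N_v\le\Lambda^{1/10}$. A set of blocks *shares* a value if each of its blocks contains that value.

**DEFINITION 1.** *The clumping of $T$ is the least $\tau\ge1$ such that, for every $k\ge1$, any $k$ blocks share at most $\max\{\tau,\ D\Lambda^{-k/2}\}$ rare values.*

Always $\tau\le b$. A sorted table has $\tau=1$, since two blocks share at most one value. A rich table with three identical blocks, each holding $b$ distinct rare values, has $\tau=b$. Random layouts have bounded clumping, whatever the data.

**LEMMA 1.** *If the tuples of a rich table are permuted uniformly at random, then $\tau\le8$ with probability at least $1-3/N$.*

PROOF. A value with more than $\Lambda^{1/5}$ tuples is rare with probability at most
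$$N^{\Lambda^{1/10}}(\Lambda^{1/10}/N)^{\Lambda^{1/5}}\le\frac1{nN},$$
because $\ln n\le\Lambda^{1/10}$. So with probability at least $1-1/N$, no such value is rare.

Now consider the remaining values. Fix $k\le\Lambda^{1/10}$, and let $x=\lceil\max\{8,D\Lambda^{-k/2}\}\rceil$. Since $kx\le n/2$, any $kx$ given tuples land in prescribed blocks with probability at most $(2/N)^{kx}$. Hence some $k$ blocks share $x$ of these values with probability at most
$$N^k\binom Dx\Big(\frac{2\Lambda^{1/5}}N\Big)^{kx}\le N^k\Big(\frac{2e\Lambda^{7/10}}N\Big)^{kx}\le N^{k-kx/4}\le N^{-k}.$$
These probabilities sum to at most $2/N$. Larger sets of blocks share no rare value. □

## 4. AN ERROR BOUND FROM THE SAMPLE

### 4.1 The Difficulty

A linear estimator on a collapsed sample $S$ has the form
$$F=\sum_v g(|U_v\cap S|).$$
Its mean is $\sum_vG(N_v)$, where $G(a)=E\,g(\mathrm{Bin}(a,q))$. Accurate estimators have bounded $G$ but very large $g$, and rely on cancellation. Events too rare to be observed can therefore contribute heavily to the mean. Cross-validation shows that $F$ is near its typical value, but the bias guarantee concerns its mean.

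Nor can a sample establish that the whole table has small clumping, since it will usually miss a few identical blocks. We need a bound that tolerates arbitrary structure among the unsampled blocks.

### 4.2 The Inequality

In this subsection, $(U_v)$ is any family of at most $D$ subsets of $\{1,\dots,N\}$, with $N\ge3$. Each set has size at most $m$, and each block lies in at most $b$ sets. Let
$$d(B)=|\{v:B\subseteq U_v\}|.$$
Call a sample $S$ *$(\kappa,k)$-spread* if $d(B)\le D\kappa^{-|B|}$ for every $B\subseteq S$ with $1\le|B|\le k$. We write $\|g\|$ and $\|G\|$ for the maximum absolute values on $\{0,\dots,m\}$.

**THEOREM 1.** *Fix $g$, $\kappa>0$, an integer $k\ge1$, and $q,\delta\in(0,1)$. Put*
$$h=\Big\lceil\frac{k\ln N+\ln(2/\delta)}q\Big\rceil,\qquad Q=\sqrt{8mkh\ln N}.$$
*With probability at least $1-\delta$, a sample $S$ of rate $q$ either is not $(\kappa,k)$-spread or satisfies*
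$$|F-EF|\le\|G\|\Big(2bh+D\sum_{i=1}^{k-1}\Big(\frac{2Q}{q\sqrt\kappa}\Big)^i\Big)+\|g\|\,D\Big(\frac{2Q}{\sqrt\kappa}\Big)^k.$$

The large quantity $\|g\|$ appears only with a factor that is exponentially small in $k$. To prove this, we expose the blocks in order. A block that would cause a large martingale step can be recognized before it is exposed. If no such block is sampled, there are few of them. We then delete them from the family, which leaves the observed value unchanged.

PROOF. *Derivatives.* Let $x_j$ indicate that $j\in S$, and let $\Delta g(i)=g(i+1)-g(i)$. For sets of blocks $B$ and $J$, define
$$F_{B,J}=\sum_{v:\,B\subseteq U_v}(\Delta^{|B|}g)\big(|(U_v\cap S)\setminus(B\cup J)|\big),\qquad Y_{B,J}=E[F_{B,J}\mid x_j:j<\min B].$$
We take $\min\emptyset=N+1$, so that $Y_{\emptyset,\emptyset}=F$.

For $j\notin B\cup J$, changing $x_j$ from 0 to 1 adds $F_{B\cup\{j\},J}$ to $F_{B,J}$. The Doob decomposition is therefore
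$$Y_{B,J}=EF_{B,J}+\sum_{j<\min B,\ j\notin J}(x_j-q)\,Y_{B\cup\{j\},J}.\tag{1}$$
Iterating the identity $\Delta G(a)=q\,E\,\Delta g(\mathrm{Bin}(a,q))$ gives $E\,\Delta^ig(\mathrm{Bin}(a,q))=q^{-i}\Delta^iG(a)$ for $a+i\le m$. Hence, for $|B|=i$ and every $J$,
$$|EF_{B,J}|\le d(B)(2/q)^i\|G\|,\qquad |Y_{B,J}|\le d(B)\,2^i\|g\|.\tag{2}$$

*Bad sets.* Define thresholds by
$$\theta_k=\sqrt{D\kappa^{-k}}\;2^k\|g\|,\qquad\theta_i=\sqrt{D\kappa^{-i}}\,(2/q)^i\|G\|+Q\theta_{i+1}\quad(1\le i<k).$$
A set $B$ of size $i$, where $1\le i\le k$, is *bad* if $|Y_{B,J}|>\theta_i\sqrt{d(B)}$ for some $J$ with $|J|\le ih$. For $|B|<k$, let
$$J_B=\{j<\min B:\ B\cup\{j\}\text{ is bad}\}.$$
Whether $j\in J_B$ is determined by $x_1,\dots,x_{j-1}$.

*Two events.* We claim that the following statements hold together with probability at least $1-\delta$.

(i) For every $B$ with $|B|<k$, if $J_B\cap S=\emptyset$ then $|J_B|\le h$.

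(ii) For every $B$ with $|B|=i<k$ and every $J$ with $|J|\le(i+1)h$,
$$\Big|\sum_{j<\min B,\ j\notin J\cup J_B}(x_j-q)\,Y_{B\cup\{j\},J}\Big|\le Q\theta_{i+1}\sqrt{d(B)}.$$

Each successive member of $J_B$ is sampled with conditional probability $q$. So (i) fails with probability at most $N^k(1-q)^h\le\delta/2$.

For fixed $B$ and $J$, the sum in (ii) is a martingale. Its $j$th step has absolute value at most $\theta_{i+1}\sqrt{d(B\cup\{j\})}$, because the bad extensions are omitted. Also $\sum_{j\notin B}d(B\cup\{j\})\le m\,d(B)$. By Azuma's inequality, the bound fails with probability at most $2e^{-Q^2/(2m)}=2N^{-4kh}$. There are at most $N^{k+2kh}$ pairs $(B,J)$. Thus (ii) fails with probability at most $2N^{k-2kh}\le N^ke^{-h}\le\delta/2$.

*Induction.* Fix an outcome in which (i) and (ii) hold and $S$ is spread. We show, by downward induction on $|B|$, that no $B\subseteq S$ is bad. For $|B|=k$, this follows from the second bound in (2) and from $d(B)\le D\kappa^{-k}$.

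Let $B\subseteq S$ have size $i<k$. By induction, $J_B$ contains no sampled block, so $|J_B|\le h$ by (i). Given $J$ with $|J|\le ih$, put $J'=J\cup J_B$. Every block of $J_B$ precedes $\min B$ and is unsampled. Therefore $Y_{B,J}=Y_{B,J'}$ at this outcome.

Statements (1) and (ii) hold for all fixed sets of the permitted size, and hence for $J'$. They give
$$|Y_{B,J}-EF_{B,J'}|\le Q\theta_{i+1}\sqrt{d(B)},\tag{3}$$
where $J'$ is treated as a fixed set in the expectation. For $i\ge1$, the first bound in (2) and spreadness yield $|Y_{B,J}|\le\theta_i\sqrt{d(B)}$. This completes the induction.

Finally, the derivation of (3) also applies to $B=J=\emptyset$. It gives
$$\Big|F-\sum_vG(|U_v\setminus J_\emptyset|)\Big|\le Q\theta_1\sqrt D.$$
At most $bh$ of the sets $U_v$ meet $J_\emptyset$, so the sum differs from $EF$ by at most $2bh\|G\|$. Expanding $\theta_1$ proves the theorem. □

## 5. DECIDING HOW MUCH TO SAMPLE

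### 5.1 The CERTIFY Algorithm

From now on, $m=s^3$ and $\kappa=s^{2A}$. The algorithm appears in Figure 1. A pilot sample accounts for the abundant values. The second phase enlarges a sample in small steps, measures how well it is spread, and computes the range of distinct counts consistent with it.

---

**Algorithm CERTIFY**

**Phase I**

1. Draw a pilot sample of rate $1/s$, and let $D_0$ be its number of distinct values. Call a value *residual* if it is absent from the pilot.
2. If $D_0<bs^{A^2}$, scan the table and return $D$.

**Phase II.** Give each block a fresh uniform mark in $[0,1]$, and let $S_q$ be the set of blocks with mark at most $q$. For $q=1/s,2/s,\dots,(s-1)/s$:

3. Read $S_q$. For $1\le i\le m$, let $f_i$ count the residual values that lie in exactly $i$ of its blocks.
4. Let $k$ be the largest integer such that $\kappa^k\le D_0$ and every $B\subseteq S_q$ with $1\le|B|\le k$ shares at most $D_0\kappa^{-|B|}$ residual values.
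5. Call a nonnegative $\psi\in\mathbb R^m$ *feasible* if there are $y,z\in\mathbb R^m$ with
$$f=P(\psi+y)+z,\qquad\|y\|_1\le D_0s^{-5},\qquad\|z\|_1\le D_0s^{-(A-7)k}.$$
6. If feasible vectors exist, let $D_-$ and $D_+$ be the minimum and maximum of $D_0+\|\psi\|_1$ over them. If $D_+\le(1+\epsilon)D_-$, return $D_-$.

If no iteration returns, scan the table and return $D$.

**Figure 1: A stopping rule for distinct-value estimation**

---

Step 2 ensures that $k\ge1$. Step 6 solves two linear programs with $O(m)$ variables. For a value that lies in at most $m$ blocks, Step 4 need only examine $m^k\le D^\gamma$ subsets.

Let $\phi_a$ be the number of residual values with $N_v=a$, so that $D=D_0+\|\phi\|_1$.

**LEMMA 2.** *If $\Lambda\ge s^{A^2}$, then the following hold together with probability at least $1-1/s$.*

*(a) $D_0\ge D/(2s)$, and every residual value has $N_v\le m$.*

*(b) For each rate $q$ of Phase II, the pilot and $S_q$ together contain at most $(q+2/s)N$ blocks.*

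*(c) If Phase II is entered, then $\phi$ is feasible at each of its rates.*

PROOF. Assign each value to one block containing it. The number of values assigned to pilot blocks has mean $D/s$ and variance at most $bD/s$. So $D_0<D/(2s)$ has probability at most $4s/\Lambda$. Some value with $N_v>m$ escapes the pilot with probability at most $ne^{-s^2}$. By Hoeffding's inequality, (b) fails with probability at most $se^{-2N/s^2}$.

For (c), condition on a pilot satisfying (a). Fix $q$ and $k\le s$; the algorithm's $k$ is at most $\ln n\le s$. A sample that passes Step 4 at order $k$ is $(\kappa,k)$-spread for the residual values, since $D_0\le D$.

Apply Theorem 1 with $\delta=5^{-m}e^{-s}$. Then $h\le2s^4$ and $2Q\le s^5$. On the $m$-dimensional space of functions $g$ with $g(0)=0$, define the norm
$$\mathcal N(g)=D_0s^{-5}\|G\|+D_0s^{-(A-7)k}\|g\|.$$
Since $D\le2sD_0$, the bound in Theorem 1 gives
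$$|\langle g,f-P\phi\rangle|\le D\Big(\frac{4s^4}\Lambda+2s^{6-A}\Big)\|G\|+Ds^{-(A-5)k}\|g\|\le\tfrac12\mathcal N(g).$$
The unit sphere of $\mathcal N$ has a $\frac12$-net of at most $5^m$ points. Hence, except with probability $e^{-s}$, a sample that passes at order $k$ satisfies $\langle g,f-P\phi\rangle\le\mathcal N(g)$ for all $g$.

Since $\langle g,Py\rangle=\langle G,y\rangle$, the norm $\mathcal N$ is the support function of the compact convex set of vectors $Py+z$ allowed in Step 5. Thus $f-P\phi$ lies in that set, and $\phi$ is feasible. The union bound over $q$ and $k$ costs $s^2e^{-s}$. The failure probabilities sum to at most $1/s$. □

**THEOREM 2.** *On every table, CERTIFY returns $\hat D$ with $\hat D\le D\le(1+\epsilon)\hat D$ with probability at least $1-1/s$.*

PROOF. If $\Lambda<s^{A^2}$, Step 2 returns the exact count. Otherwise, Lemma 2(c) gives $D_-\le D\le D_+$ in every iteration. □

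### 5.2 Effect of the Layout

We first show that the algorithm continues only when the rate is too small to separate two frequency profiles. Put
$$V=D/\tau,\qquad\beta=V^{-1/2+\gamma/8}.$$

**LEMMA 3.** *Let $T$ be rich, and assume the event of Lemma 2. Then Phase II is entered. If the test in Step 6 fails at rate $q$, there are $\psi\ge0$ and $y$ in $\mathbb R^m$ such that*
$$\big|\|\psi\|_1-\|\phi\|_1\big|=\frac{\epsilon D}3,\qquad\|y\|_1\le2Ds^{-5},\qquad\|P(\psi-\phi+y)\|_1\le2\beta D.$$

PROOF. Richness gives $D_0\ge D/(2s)\ge bs^{A^2}$, so Phase II is entered. It also shows that all residual values are rare, and that $D\Lambda^{-i/2}\le D_0\kappa^{-i}$ for $i\ge1$. By Definition 1, Step 4 therefore succeeds at every order $k'$ with $\kappa^{k'}\le D_0/\tau$.

Since $V\ge\Lambda\ge s^{A^2}$, the order chosen satisfies $\kappa^k\ge V/(2s\kappa)\ge V^{1-3/A}$. Consequently,
$$s^{-(A-7)k}\le V^{-(1-3/A)(1-7/A)/2}\le\beta.$$

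If every feasible $\psi$ had mass within $\epsilon D/3$ of $\|\phi\|_1$, Step 6 would return. The feasible set is convex and contains $\phi$, so some feasible $\psi$ differs in mass by exactly $\epsilon D/3$. Subtracting the feasibility equations for $\psi$ and $\phi$ gives the remaining claims. □

**THEOREM 3.** *On a rich table, with probability at least $1-1/s$, CERTIFY reads at most*
$$\Big(\frac{(2+\gamma)\ln(24/\epsilon)}{\ln(D/\tau)}+\frac3s\Big)N$$
*blocks.*

PROOF. Assume the event of Lemma 2, and suppose that Step 6 fails at a rate $q\le1/2$. Take $u=\psi-\phi+y$ from Lemma 3, and let
$$\Phi(z)=\sum_au_a(1-z^a).$$
Then $|\Phi(0)|\ge\epsilon D/4$. Since $\|u\|_1\le3D$, we have $|\Phi|\le6D$ on the unit disc. For $|\zeta|\le1$,
$$|\Phi(1-q+q\zeta)|=\Big|\sum_i(Pu)_i(1-\zeta^i)\Big|\le4\beta D.$$

The map $w(z)=(1+z)/(1-z)$ sends the unit circle to $\operatorname{Re}w=0$. It sends the circle $|z-(1-q)|=q$ to $\operatorname{Re}w=(1-q)/q$, and sends 0 to 1. Hadamard's three-lines theorem gives
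$$\epsilon D/4\le6D\,\beta^{q/(1-q)}\le6D\beta^q.$$
Hence $q<q^*$, where $q^*=(2+\gamma)\ln(24/\epsilon)/\ln V$.

Richness gives $q^*+1/s\le1/2$. The algorithm therefore stops no later than the first multiple of $1/s$ that is at least $q^*$. Lemma 2(b) completes the proof. □

### 5.3 Comparison with Uniform Sampling

Many tables need far less than Theorem 3 allows. For example, on a rich key column CERTIFY stops at $q=1/s$, given the event of Lemma 2. Otherwise, the coordinates $i\ge2$ in Lemma 3 would give $\sum_{a\ge2}\psi_a\le4Ds^{-3}$. The first coordinate would then give $|\psi_1-\phi_1|\le8Ds^{-2}$, contradicting the mass difference $\epsilon D/3$.

We now show that the algorithm finds such savings in general. Let $D_{\ge a}$ count the values of $T$ with $N_v\ge a$. A column is a *$W$-replica* of $T$ if, for every $a\ge1$, its number of values with multiplicity at least $a$ lies within $Ws^{-4}$ of $WD_{\ge a}/D$.

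A *uniform procedure of rate $q$* sees each tuple of a column independently with probability $q$, and either returns an estimate or abstains. It is not told the length of the column, just as a block sampler is not told the length of the collapsed column. It is *sound* if, on every column, it returns an estimate with ratio error above $1+\epsilon/10$ with probability at most $1/10$.

**LEMMA 4.** *Let $q\ge1/s$. Let $\pi^0,\pi^1$ be finitely supported nonnegative sequences that agree beyond index $m$, with $\|P(\pi^1-\pi^0)\|_2\le\delta$. Add $s^{-10}$ to the first $4s^4$ entries of both.*

*For $t=0,1$, form a random column with $\mathrm{Poisson}(W\pi^t_a)$ values of multiplicity $a$, independently over $a$. Then the frequency counts $(f_i)_{i\ge1}$ of uniform samples of rate $q$ from the two columns are within total variation distance $s^5\delta\sqrt W$.*

PROOF. The counts are independent Poisson variables with means $W(P\pi^t)_i$. The means differ only for $i\le m$. For those $i$, considering the time of the $(i+1)$st success gives
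$$\sum_{a\le4s^4}\Pr[\mathrm{Bin}(a,q)=i]=q^{-1}\Pr[\mathrm{Bin}(4s^4+1,q)>i]\ge\tfrac12.$$
So those means are at least $Ws^{-10}/2$.

The Kullback–Leibler divergence between Poisson laws of means $\mu$ and $\mu'$ is at most $(\mu-\mu')^2/\mu'$. The total divergence is thus at most $2s^{10}W\delta^2$, and Pinsker's inequality gives the result. □

**THEOREM 4.** *Let $T$ be rich, and let $W=(D/\tau)^{1-\gamma}$. Suppose that some sound uniform procedure of rate $q$ returns an estimate with probability at least $1/2$ on every $W$-replica of $T$. Then, with probability at least $1-1/s$, CERTIFY reads at most $(q+3/s)N$ blocks of $T$.*

PROOF. Round $q$ up to a multiple of $1/s$; the procedure can discard the additional tuples. We may assume that the rounded rate is below 1. By Lemma 2(b), it suffices to show that Step 6 succeeds at this rate on the event of Lemma 2.

Suppose it fails, and take $\psi$ and $y=y^+-y^-$ from Lemma 3. Let $\chi_a$ count the pilot values with $N_v=a$, and set
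$$\pi^0=(\chi+\phi+y^-)/D,\qquad\pi^1=(\chi+\psi+y^+)/D.$$
Apply Lemma 4 with $\delta=2\beta$. Give the values random names and order the tuples randomly, so that a sample reveals only its frequency counts. The two samples are within distance
$$2s^5\beta\sqrt W=2s^5V^{-3\gamma/8}<0.01.$$

After the addition in Lemma 4, $\pi^0$ is within $3s^{-5}$ of $(\chi+\phi)/D$ in $\ell_1$. By Kolmogorov's maximal inequality, all tail counts of either random column are within $Ws^{-5}$ of their means, except with probability $2s^{10}/W<0.01$. Outside these exceptions, column 0 is a $W$-replica of $T$. Moreover, the two distinct counts lie in fixed ranges separated by a factor of at least $1+\epsilon/4>(1+\epsilon/10)^2$.

Consider the event that the procedure returns an estimate within a factor $1+\epsilon/10$ of the range for column 0. It has probability at least $0.39$ on column 0. By soundness, it has probability at most $0.11$ on column 1. This contradicts the bound on the distance. □

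## 6. LOWER BOUND

Call an algorithm *correct* if it achieves ratio error $1+\epsilon$ with probability at least $0.9$ on every table with $N$ blocks of $b$ tuples. It may choose its blocks adaptively and use their entire contents.

**THEOREM 5.** *For each $\gamma$ there is an $\epsilon_0>0$ such that the following holds for $\epsilon\le\epsilon_0$. Let $r$ and $W$ be integers with*
$$1\le r\le b/s,\qquad 2s^{A^2+2}\le Wr/b\le N/s^5.$$
*For every correct algorithm, there is a rich table with $Wr/2\le D\le3Wr$ and $\tau\le rs^6$ on which the algorithm reads more than*
$$\frac{(2-\gamma)\ln(1/\epsilon)}{\ln W}\,N$$
*blocks with probability at least $1/2$. Every block of this table contains $b$ distinct values.*

These tables have $D/\tau\ge W/(2s^6)$. As $\gamma$ and $\epsilon$ tend to 0, the upper bound of Theorem 3 on them therefore matches Theorem 5 up to a factor $1+o(1)$.

The theorem also shows that the measure *DV_Badness* of [3] cannot determine the sample size. That measure is the coefficient of variation of the number of distinct values per block, and it is zero on these tables for every $r$.

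PROOF. Since $s\ge1/\epsilon_0$, we may take $s$ large in terms of $\gamma$. Put
$$q=\frac{(2-\gamma)\ln(1/\epsilon)}{\ln W},\qquad\eta=\frac\gamma{10},\qquad\lambda=(1-\eta)\ln(1/\epsilon),\qquad\rho=1-\eta q.$$
From $s^{A^2}\le W\le n$, we get $1/s\le q\le\eta/2$.

*Two profiles.* With $w(z)=(1+z)/(1-z)$, let
$$H_0(z)=(1-z)^2e^{-\lambda w(z)},\qquad H(z)=H_0(\rho z)=\sum_{a\ge0}c_az^a.$$
On the unit disc, $|H_0|\le4$ and $|H_0'|\le4+2\lambda$. Hence $|c_a|\le4\rho^a$. Parseval's identity and the Cauchy–Schwarz inequality give $\sum_{a\ge1}|c_a|\le3\lambda$. Also $c_0=e^{-\lambda}$.

If $|z-(1-q)|\le q$, then $\rho z$ lies in the disc with diameter $[1-(2+\eta)q,\,1]$. On that disc,
$$\operatorname{Re}w\ge\frac2{(2+\eta)q}-1\ge\frac{1-\eta}q.$$
Since $(1-\eta)^2/(2-\gamma)\ge1/2+\gamma/10$, it follows that
$$|H(z)|\le\delta:=4W^{-1/2-\gamma/10}\qquad\text{whenever }|z-(1-q)|\le q.$$

Let $u=(c_1,\dots,c_m)$. The omitted tail has $\ell_1$ norm at most $4\rho^m/(\eta q)\le\delta$. Parseval's identity for $H(1-q+q\zeta)$ then gives $\|Pu\|_2\le2\delta$. Evaluating $H$ at 1 gives $|\sum_au_a|\ge e^{-\lambda}-2\delta$.

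Let $\pi^0=u^-/(3\lambda)$ and $\pi^1=u^+/(3\lambda)$. Add 1 to the first entry of each, and make the addition of Lemma 4. Both masses now lie in $[1,2.1]$. They differ by at least $e^{-\lambda}/(4\lambda)$, which exceeds $10\epsilon$ for small $\epsilon_0$. Moreover, $\|P(\pi^1-\pi^0)\|_2\le\delta$.

*Two random tables.* For table $t$, create $\mathrm{Poisson}(W\pi^t_a)$ groups of type $a$, each consisting of $r$ new, randomly named values. A group of type $a$ draws $a$ blocks independently and uniformly, and places one copy of its values in each distinct block drawn. Fill each block with a uniformly random subset, of the required size, of a fixed pool of $b$ padding values.

Types are at most $4s^4$. So the number of groups common to $k$ given blocks is Poisson with mean at most $\mu_k=3W(4s^4/N)^k$. We use the Poisson tail bound $\Pr[X\ge x]\le(e\mu/x)^x$ for $x\ge\mu$. With probability at least $0.99$, all of the following hold.

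- The number of groups is within $Ws^{-5}$ of $W\|\pi^t\|_1$, by Chebyshev's inequality.
- Every block receives fewer than $b/(2r)$ groups. Indeed, $\mu_1\le12b/(rs)$, so each block fails with probability at most $(24e/s)^{s/2}\le e^{-2s}$.
- Every padding value lies in at least $N/4$ blocks, by Hoeffding's inequality, and so is not rare.
- Any $k$ blocks share fewer than $\max\{s^6,e^2\mu_k\}$ groups. Each set of blocks fails with probability at most $e^{-s^6}$, and at most $(N+1)^{4s^4}\le e^{8s^5}$ sets matter.

On this event the table is valid, and $D$ is within $2Wrs^{-5}$ of $Wr\|\pi^t\|_1$. In particular $Wr/2\le D\le3Wr$, and the ranges of $D$ for $t=0$ and $t=1$ are separated by a factor exceeding $(1+\epsilon)^2$. Further, $4s^4/N\le1/\Lambda$, so
$$re^2\mu_k\le6e^2D\Lambda^{-k}\le D\Lambda^{-k/2}.$$
Thus $\tau\le rs^6$, and the table has all the stated properties.

*Indistinguishability.* Suppose that a correct algorithm reads at most $R=\lfloor qN\rfloor$ blocks with probability above $1/2$ on every such table. Cut it off after $R$ reads, and abandon the run if it meets an overfull block. Both table distributions are invariant under permutations of the blocks. We may therefore assume that it reads blocks $1,\dots,R$ in order.

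A group of type $a$ makes $\mathrm{Bin}(a,R/N)$ draws among these blocks, independently of the other groups. Given their number, these draws are uniform. Since $R/N\le q$, the algorithm's view can be generated from the frequency counts of Lemma 4 by further thinning and independent randomness. The two views are therefore within distance
$$s^5\delta\sqrt W=4s^5W^{-\gamma/10}<0.01.$$

Consider the event that the algorithm stops in time with an estimate within a factor $1+\epsilon$ of the range for table 0. It has probability at least $0.39$ on table 0 and at most $0.11$ on table 1, a contradiction. □

## 7. CONCLUSIONS

We have given a rule that decides how many blocks to sample for distinct-value estimation and is valid on every layout. On rich tables, block-level sampling performs like uniform sampling of a column with about $D/\tau$ values. The algorithm achieves this without being told $\tau$ and without any assumption about the blocks it has not read.

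Our optimality statement concerns classes of layouts with bounded clumping, and we do not claim optimality for each individual layout. The best additive term also remains open. Taking $s$ to be a small power of $D/b$ makes the fraction $3/s$ polynomially small. It cannot be removed altogether, since even testing that a column is a key requires $\Omega(\sqrt N)$ blocks [1].
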